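# Sharp Thresholds for Random Initialization in Weighted Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In weighted low rank approximation, one is given non-negative weights $W\in\mathbb R^{n\times n}$ and a noisy matrix $M=M^*+N$, and the task is to recover the rank-$k$ matrix $M^*$. Alternating minimization with row clipping does this from a spectral start when $\gamma=\|W-\mathbf 1\mathbf 1^\top\|/n$ and $\delta=\|W\circ N\|$ are small. Li, Liang and Risteski stated a similar guarantee for a random sign start. Song, Ye, Yin and Zhang gave an instance on which that start fails with probability $\Omega(n^{-1/2})$. This leaves open whether it works with probability $1-o(1)$.

We show that the answer is governed by
$$\Lambda=\sqrt n\,(\gamma^2+\gamma\delta+\delta^4).$$
If $\Lambda\to0$, the random start succeeds with probability $1-o(1)$. If $\Lambda\ge2\log n$, there are well-conditioned, incoherent instances of rank at most two on which, with probability $1-o(1)$, every iterate has relative error at least $1-o(1)$. The critical gap without noise is therefore $n^{-1/4}$, up to a logarithmic factor. Even when all weights equal one, there is a critical noise level, of order exactly $n^{-1/8}$. In both cases the failure is caused by the clipping step.

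## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ be a data matrix and $W\in\mathbb R_{\ge0}^{n\times n}$ a matrix of weights. Weighted low rank approximation asks for $X,Y\in\mathbb R^{n\times k}$ minimizing
$$\|M-XY^\top\|_W^2=\sum_{i,j}W_{ij}(M-XY^\top)_{ij}^2 .$$
Equal weights give principal component analysis, and Boolean weights give matrix completion. The general problem is NP-hard already for $k=1$ [GG11], and it is usually attacked by minimizing over $X$ and $Y$ in turn.

Li, Liang and Risteski [LLR16] analyzed this method when $M=M^*+N$ for an incoherent matrix $M^*$ and $W$ is spectrally close to the all-ones matrix. Their algorithm adds one safeguard, called clipping, which zeroes the rows of an iterate that are too long. They proved recovery from an SVD start. They also claimed recovery from a random start, under a spectral gap that does not shrink with $n$ when the row sums of $W$ are $O(n)$.

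Song, Ye, Yin and Zhang [SYYZ25] made the iterations faster and tolerant of inexact solves. They also observed that the random start claim is false as stated, and they replaced that start by subspace iteration. In their example the random sign vector is exactly orthogonal to the signal, which happens with probability $\Theta(n^{-1/2})$. One restart, or Gaussian entries, avoids this event. So the example does not decide whether the spectral start is needed:

<p align="center"><i>For which spectral gaps and noise levels does clipped alternating minimization succeed from a random start?</i></p>

We answer this question up to a logarithmic factor.

**Theorem 1.1** (Informal version of Theorem 4.4). *Suppose that $\|M^*\|=1$, $\|W-\mathbf 1\mathbf 1^\top\|\le\gamma n$ and $\|W\circ N\|\le\delta$, and regard the other parameters as constants. Let $\Lambda=\sqrt n(\gamma^2+\gamma\delta+\delta^4)$, and run Algorithm 1 from the sign start.*

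- *If $\Lambda\to0$, then with probability $1-o(1)$ it reaches error $O(\delta)+\epsilon$ in $O(\log(1/\epsilon))$ steps.*
- *If $\Lambda\ge2\log n$, there is an instance on which, with probability $1-o(1)$, its error stays at least $1-o(1)$ forever.*

> **Algorithm 1** (Clipped alternating minimization from a random start [LLR16]).
>
> 1. Set $Z_0=B/\sqrt n$. The entries of $B\in\mathbb R^{n\times k}$ are independent uniform signs (*sign start*) or independent standard Gaussians (*Gaussian start*).
> 2. For $t=1,2,\dots$, perform half-step $t$. Use $(M,W)$ if $t$ is odd and $(M^\top,W^\top)$ if $t$ is even.
>    - Let $\tilde Z_t$ minimize $\|M-ZZ_{t-1}^\top\|_W$ over $Z$.
>    - Obtain $\hat Z_t$ by zeroing the rows of $\tilde Z_t$ of norm greater than $h=\sqrt{\kappa\mu k/n}$.
>    - Let $Z_t$ be the orthonormal QR factor of $\hat Z_t$.
> 3. The output at an odd time $t$ is $\tilde M_t=\hat Z_tZ_{t-1}^\top$.

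**Remark 1.2.** Here $\mu$ is the incoherence bound and $\kappa>1$ is any constant. The choices in [LLR16] and [SYYZ25] are $\kappa=2$ and $\kappa=4$. All our regressions are solved exactly, so they meet the accuracy requirement of [SYYZ25].

**Roadmap.** Section 2 sets up the model, and Section 3 explains the three terms of $\Lambda$. Section 4 states the results and compares them with earlier work. Section 5 concludes. The proofs are in the appendix.

## 2 Preliminary

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $J$ for the all-ones matrix. Row $i$ of a matrix $X$, viewed as a column vector, is $X_i$. The restriction of $X$ to a set $S$ of rows is $X_S$. The rows of $B$ are $b_1,\dots,b_n$.

All statements concern sequences of instances with $n\to\infty$. The numbers $\gamma,\delta\in[0,1]$ may depend on $n$, while $k,\mu,\tau,\alpha,\beta,\kappa$ are fixed. The symbols $O$, $\lesssim$ and $\asymp$ hide dependence on the fixed parameters.

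### 2.2 Background on the Recovery Model

The following assumptions are those of [LLR16, SYYZ25].

**Definition 2.1.** A triple $(W,M^*,N)$ is a *$(\gamma,\delta)$-instance* if:

1. $M^*$ has rank $k$, norm $1$ and condition number at most $\tau$. In its SVD $U\Sigma V^\top$, every row of $U$ and $V$ has squared norm at most $\xi:=\mu k/n$.
2. $W$ is non-negative and $\|W-J\|\le\gamma n$.
3. The eigenvalues of all the matrices $\sum_jW_{ij}V_jV_j^\top$ and $\sum_iW_{ij}U_iU_i^\top$ lie in $[\alpha,\beta]$, where $\alpha>0$.
4. $\|W\circ N\|\le\delta$.

It is *benign* if these hold with $(\mu,\tau,\alpha,\beta)=(2,2,\frac12,2)$, all row and column sums of $W$ are at most $2n$, and all weights are at most $n^{4/5}$.

**Definition 2.2.** A start *succeeds* if, with probability $1-o(1)$,
$$\|\tilde M_t-M^*\|\le C\|W\circ N\|+2^{-t}\qquad\text{for all odd }t\ge7,$$
where $C$ depends only on the fixed parameters.

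A start is *trapped* if there is a sequence $\epsilon_n\to0$ such that the following holds with probability $1-o(1)$. Every regression has a unique solution, every $\hat Z_t$ has rank $k$, and $\|V^\top Z_t\|\le\epsilon_n$ for all even $t\ge0$.

Clipping ensures $\|\hat Z_t\|\le h\sqrt n=O(1)$. So a trapped run satisfies, for every odd $t$,
$$\|\tilde M_t-M^*\|\ge\|M^*V\|-\|\hat Z_t\|\,\|Z_{t-1}^\top V\|\ge1-O(\epsilon_n).$$
It is asymptotically no better than the zero matrix.

## 3 Technical Overview

Write $W\circ M=M^*+E$, where $\|E\|\lesssim\eta:=\gamma+\delta$. A random start has overlap about $n^{-1/2}$ with the signal. A half-step is a step of the power method with two nonlinear errors. The question is whether they can destroy the overlap before it has been amplified.

The first error comes from the Gram matrices of the regressions, which differ from the identity by about $\gamma$. They act on an iterate of size at most $\eta$, so this error is $\gamma\eta$.

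The second error comes from clipping. The perturbation can push only an $\eta^2$ fraction of the rows to the threshold, so it moves the overlap by at most $\eta^2$. In the range of interest, the first half-step clips nothing. The second clips a substantial part of the iterate only if the first iterate had norm $O(\eta^2)$. In that case normalization has already raised the overlap to $n^{-1/2}/\eta^2$. So the start is safe when both $\gamma\eta$ and $\eta^4$ are $o(n^{-1/2})$. Two constructions show that these conditions are needed.

**A weighted trap.** We arrange for a few *spike* rows to dominate the first iterate. They point in all directions, so normalization shrinks the signal in all directions. A typical column, however, has positive weight on only one spike. For $k\ge2$ its regression is ill-conditioned, its solution is long, and it is clipped. Only $2k$ special columns survive. They form a fixed point with $2k$ special rows, at which every other row and column is clipped again.

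**An unweighted trap.** Consider a vector with entries $m\pm g_a$, where the levels $g_a$ form a fine arithmetic progression across the clipping threshold. We call this a *ladder*. If $m>0$, clipping removes more positive entries than negative ones. The loss is linear in $m$ up to one entry, and for the right spacing it cancels the mean of the whole vector. Thus a rank-one noise matrix can erase the signal once per round.

The difficulty is to enter this trap, because a random start is nearly orthogonal to it too. We use two further ladders, which have high rank and dominate the first iterates. They cancel the signal at half-steps 2 and 3, the second time almost exactly. They are then clipped away completely, and only the rank-one trap remains.

## 4 Our Results

Sections 4.1 and 4.2 state the two lower bounds. Section 4.3 gives the matching guarantee and the main theorem, and Section 4.4 compares them with earlier work.

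### 4.1 Lower Bound for the Spectral Gap

**Theorem 4.1.** *The following statements hold, including for $\delta=0$.*

- *Part 1. If $k\ge2$ and $\sqrt n\,\gamma(\gamma+\delta)\ge\log n$, there are benign $(\gamma,\delta)$-instances of rank $k$ on which the sign start is trapped.*
- *Part 2. For every $\epsilon>0$ there is $k_0$ such that, if $k\ge k_0$ and $\sqrt n\,\gamma(\gamma+\delta)\ge n^\epsilon$, there are benign $(\gamma,\delta)$-instances of rank $k$ on which the Gaussian start is trapped.*

The proof is in Appendix C.

### 4.2 Lower Bound for the Noise

**Theorem 4.2.** *If $n^{1/8}\delta\to\infty$, there are benign $(0,\delta)$-instances of rank one on which the sign start is trapped.*

Here $W=J$, so without clipping the algorithm would be the ordinary power method. The proof is in Appendix D.

### 4.3 Main Result

**Theorem 4.3.** *If $\sqrt n(\gamma^2+\gamma\delta+\delta^4)\to0$, then both starts succeed on every sequence of $(\gamma,\delta)$-instances.*

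The proof is in Appendix E. Together, the three theorems locate the threshold.

**Theorem 4.4** (Formal version of Theorem 1.1). *Let $\Lambda=\sqrt n(\gamma^2+\gamma\delta+\delta^4)$.*

- *Part 1. If $\Lambda\to0$, the sign start succeeds on every sequence of $(\gamma,\delta)$-instances.*
- *Part 2. If $\Lambda\ge2\log n$, it is trapped on some sequence of benign $(\gamma,\delta)$-instances of rank at most two.*

*Proof.* Part 1 is contained in Theorem 4.3. For Part 2, each $n$ satisfies $\sqrt n\,\gamma(\gamma+\delta)\ge\log n$ or $\sqrt n\,\delta^4\ge\log n$. Apply Theorem 4.1 along the first subsequence and Theorem 4.2 along the second. ∎

For $\gamma=n^{-a}$ and $\delta=n^{-b}$, the sign start therefore succeeds when
$$a>\tfrac14,\qquad b>\tfrac18,\qquad a+b>\tfrac12,$$
and it can be trapped when any one of these inequalities is strictly reversed.

### 4.4 Comparisons with Earlier Works

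On benign instances of fixed rank, the hypotheses of [LLR16, Theorem 3] hold once $\gamma$ is below a constant. That theorem asserts error $O(\delta)+\epsilon$ with probability $1-n^{-2}$. To our knowledge, the only earlier counterexample is in [SYYZ25, Appendix H.2]. It also uses $W=J$ and a flat rank-one signal, and it was the starting point for Theorem 4.2.

| Reference | Start | Regime | Failure probability |
|---|---|---|---|
| [SYYZ25] | sign | $\gamma=0$, $\delta>0$ | $\Omega(n^{-1/2})$ |
| Theorem 4.1 | sign | $\gamma(\gamma+\delta)\ge n^{-1/2}\log n$ | $1-o(1)$ |
| Theorem 4.1 | Gaussian | $\gamma(\gamma+\delta)\ge n^{-1/2+\epsilon}$ | $1-o(1)$ |
| Theorem 4.2 | sign | $\gamma=0$, $n^{1/8}\delta\to\infty$ | $1-o(1)$ |
| Theorem 4.3 | both | $\Lambda\to0$, all instances | $o(1)$ |

So the claim of [LLR16] cannot be repaired by lowering the success probability to a positive constant, by running longer, or by tightening the spectral gap.

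On benign instances, the main theorem of [SYYZ25] allows $\gamma$ of order $n^{-c_0}$ for $c_0\in[1/6,1/2]$, and noise between $1/\mathrm{poly}(n)$ and a small constant. Take $\delta=1/\log n$. By Theorem 4.2, its subspace iteration cannot be replaced by a sign start for any $c_0$. By Theorem 4.1, it cannot be replaced by a plain Gaussian start for any $c_0<1/2$.

## 5 Conclusion

A random sign start suffices for clipped alternating minimization when $\gamma^2+\gamma\delta+\delta^4$ is small compared with $n^{-1/2}$, and this condition is necessary up to a logarithmic factor. A spectral start thus enlarges the admissible gap and the admissible noise by polynomial factors.

We have not optimized the dependence on $k,\mu,\tau,\alpha$. Our lower bounds use the rule of [LLR16, SYYZ25] that zeroes long rows, and they do not address a rule that shrinks them. It remains open whether the Gaussian start can be trapped when $W=J$, and what the critical gap is in rank one.

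# Appendix

**Roadmap.** Appendix A collects tools and conventions, and Appendix B discusses further related work. Appendices C and D build the two traps. Appendix E proves convergence below the threshold.

## A Basic Tools

**Fact A.1.** *In a $(\gamma,\delta)$-instance:*

- *Part 1. For matrices $K_1,\dots,K_n$ of equal shape, $\sum_i\|\sum_j(W_{ij}-1)K_j\|_F^2\le\gamma^2n^2\sum_j\|K_j\|_F^2$.*
- *Part 2. $\|(W-J)\circ M^*\|\le\gamma\mu k$.*

Part 1 is the bound on $\|W-J\|$ applied to each entry of the $K_j$. Part 2 is [LLR16, Lemma 5].

**Fact A.2.** *For either start:*

- *Part 1. If $F\in\mathbb R^{n\times k}$ is deterministic, $F^\top F\to I$ and $\max_j\|F_j\|\to0$, then $F^\top B$ converges in law to a standard Gaussian $k\times k$ matrix.*
- *Part 2. If $\psi_1,\dots,\psi_n$ are independent and centered with bounded eighth moments, then $\mathbb E|\sum_jc_j\psi_j|^8\lesssim\|c\|^8$.*

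These follow from the Lindeberg central limit theorem and the Marcinkiewicz–Zygmund inequality.

**Convention.** Each proof uses a fixed number of random quantities that are bounded in probability, such as $\|F^\top B\|$ and $1/\sigma_{\min}(F^\top B)$. We fix $\pi>0$ and work on an event of probability $1-\pi-o(1)$ on which they are bounded by constants. Implied constants may then depend on $\pi$. The final conclusions do not depend on $\pi$, so they hold with probability $1-o(1)$.

## B More Related Work

For random measurements, alternating minimization was analyzed from a spectral start in [JNS13, Har14]. Random starts are known to work for rank-one Gaussian sensing [LS22, CLP22], and regularized positive semidefinite completion from random entries has no spurious local minima [GLM16]. These results use the randomness of the measurements, whereas our weights and noise are worst case.

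For the restarted truncated power method in sparse PCA, Iakovidis and Pensia [IP26, Appendix F] construct an instance that traps the iterates. That method keeps the largest coordinates and starts from coordinate vectors, so it is a different iteration from ours.

Two parts of Appendix E follow known lines. Lemma E.2 uses the tangent argument of the noisy power method [HP14]. Lemma E.5 uses the division into well-conditioned and ill-conditioned rows from [LLR16, SYYZ25].

## C The Weighted Trap

Section C.1 defines the instance, Section C.2 follows the first two half-steps, and Section C.3 identifies the fixed point.

### C.1 Construction

We are free to decrease $\gamma$ and $\delta$. Define $\omega$ by $\omega^4=\sqrt n\,\gamma(\gamma+\delta)$.

- For Part 1, decrease $\gamma$ until $\omega^4=\log n$.
- For Part 2, let $\epsilon'=\min\{\epsilon/2,1/10\}$ and $k_0=1+4/\epsilon'$. Divide $\delta$ by $\log n$, and then decrease $\gamma$ until $\omega^4=n^{\epsilon'}$.

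In this appendix, set
$$\eta=\tfrac12\max\{\gamma,\delta\},\qquad r=\lceil\omega^2/\eta^2\rceil,\qquad\zeta=\omega^{-3/2},\qquad\rho=\tfrac{k-1}k\,\omega^2\sqrt n .$$
Since $\gamma\eta\sqrt n\asymp\omega^4$ and $\gamma\le2\eta$, for large $n$ we have
$$\begin{gathered}(\log n)^{1/4}\le\omega\le n^{1/40},\qquad n^{-1/2}\le\gamma\le n^{-1/5},\\ \eta^2\sqrt n\gtrsim\omega^4,\qquad r\lesssim\sqrt n/\omega^2,\qquad\sqrt{rn}\lesssim\gamma n/\omega^3 .\end{gathered}\tag{1}$$

**Signal.** Every row $i$ has a vector $u_i\in\mathbb R^k$, every column $j$ has a vector $v_j\in\mathbb R^k$, and each has a type $a\in[k]$.

- For each type $a$ there are an *anchor* row and an anchor column with vector $\zeta e_a$, and a *bait* row and a bait column with vector $e_a$. These form the *core*.
- There are $r$ *spike* rows. Their types cycle through $[k]$, and a spike of type $a$ has vector $e_a$.
- The other rows and columns are *bulk*. On each side, their pairs (vector, type) cycle through $\{\pm1\}^k\times[k]$.

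Let $\bar M^*_{ij}=\langle u_i,v_j\rangle$. Split the bulk columns into $r$ intervals of nearly equal length, one for each spike $i$. The first column $j(i)$ of this interval is the *partner* of $i$.

**Weights.** All weights not listed here are zero.

- A bulk row and a bulk column have weight $1$.
- A bulk row or column of type $a$ has weight $k$ on the opposite anchor of type $a$. It has weight $k/(k-1)$ on each opposite bait of type other than $a$.
- An anchor and a bait on opposite sides have weight $1$.
- A spike of type $a$ has weight $r$ on its interval, weight $1$ on the bait column of type $a$, and weight $\sqrt n$ on the other bait columns.

**Perturbation.** If $\delta\le\gamma$, add $\eta n$ to each weight $W_{i,j(i)}$ and let $\bar N=0$. Otherwise, keep the weights and let $\bar N_{i,j(i)}=(\eta n/r)\bar M^*_{i,j(i)}$, with zeros elsewhere. In both cases $\bar M=\bar M^*+\bar N$ satisfies
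$$(W\circ\bar M)_{i,j(i)}=(r+\eta n)\bar M^*_{i,j(i)},\qquad \bar M^*_{i,j(i)}=\pm1 .$$
Finally, let $\sigma=\|\bar M^*\|$, $M^*=\bar M^*/\sigma$ and $N=\bar N/\sigma$.

**Lemma C.1.** *For large $n$, this is a benign $(\gamma,\delta)$-instance and $\sigma=(1+o(1))n$.*

*Proof.* By the cyclic labels and (1), the matrices
$$\tfrac1n\sum_iu_iu_i^\top,\qquad\tfrac1n\sum_jv_jv_j^\top,\qquad\tfrac1n\sum_iW_{ij}u_iu_i^\top,\qquad\tfrac1n\sum_jW_{ij}v_jv_j^\top$$
are all $I+o(1)$, uniformly in the free index. Also $\|u_i\|^2,\|v_j\|^2\le k$. So $\sigma/n$, the incoherence, the condition number and the eigenvalues in item 3 of Definition 2.1 are all $1+o(1)$. The row and column sums of $W$ are $(1+o(1))n$, and the largest weight is at most $\max\{\sqrt n,\,r+\gamma n/2\}\le n^{4/5}$.

Before the perturbation, the block of $W$ on spikes and bulk columns has orthogonal rows of norm $O(\sqrt{rn})$. The same block of $J$, and all the rest of $W-J$, have Frobenius norm $O(\sqrt{rn})$. These are $o(\gamma n)$ by (1). The perturbed entries lie in distinct rows and columns. So they either add at most $\gamma n/2$ to $\|W-J\|$, or give $\|W\circ N\|=\delta n/(2\sigma)\le\delta$. ∎

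From half-step 2 on, only the column space of the previous iterate matters. Let $y\in\mathbb R^{n\times k}$ be any basis of it, and let $x_i$ minimize $\sum_jW_{ij}(\bar M_{ij}-\langle x_i,y_j\rangle)^2$. Then
$$\text{row }i\text{ is clipped}\iff\|yx_i\|>\sigma h,\qquad\text{where }\sigma h=(1+o(1))\sqrt{2\kappa kn}.\tag{2}$$
The matrix $x$, with its clipped rows zeroed, spans the next iterate. The same holds with rows and columns exchanged.

### C.2 The First Two Half-Steps

Let $H=n^{-1/2}\sum_jv_jb_j^\top$, summed over the bulk columns that are not partners. By Fact A.2, $H$ converges in law to a Gaussian matrix. So we may assume $\|H\|,\|H^{-1}\|=O(1)$.

**Lemma C.2.** *Half-step 1 clips nothing, and the rows of $x=\sigma\tilde Z_1$ satisfy, uniformly in $i$,*
$$x_i=\begin{cases}H^\top u_i+O(n^{-1/6})&\text{for bulk rows},\\ O(\sqrt{\log n})&\text{for core rows},\\ \pm\eta\sqrt n\,\big(b_{j(i)}+O(1/\omega)\big)&\text{for spikes.}\end{cases}$$

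*Proof.* The normal equations give
$$x_i=G_i^{-1}\cdot n^{-1/2}\sum_jW_{ij}\bar M_{ij}b_j,\qquad G_i=\tfrac1n\sum_jW_{ij}b_jb_j^\top .$$
We have $\mathbb EG_i=(1+O(\gamma))I$ and $\|W_i\|/n\le2\gamma$. Bernstein's inequality and a union bound give $\|G_i-I\|=O(\gamma\log n)\le n^{-1/6}$ for all $i$.

Next apply sub-Gaussian tail bounds and a union bound to the second factor. It equals $H^\top u_i+O(\sqrt{r\log n/n})$ for a bulk row, $O(\sqrt{\log n})$ for a core row, and $\pm\eta\sqrt n\,b_{j(i)}+O(\sqrt{r\log n})$ for a spike. Also $\max_j\|b_j\|=O(\sqrt{\log n})$. The three formulas follow, because
$$\frac{\sqrt{r\log n}}{\eta\sqrt n}\lesssim\frac{\omega^3}{\eta^2\sqrt n}\lesssim\frac1\omega,$$
where the first step uses the definition of $r$ and $\sqrt{\log n}\le\omega^2$, and the second uses (1).

For the sign start $\eta\|b_j\|\le\sqrt k/2$. For the Gaussian start $\eta\le1/\log n$, so $\eta\|b_j\|=o(1)$. In both cases $\|x_i\|<\sigma h$ for all $i$. ∎

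**Lemma C.3.** *After half-step 2, the iterate has a basis $y$ that vanishes outside the core and satisfies*
$$y_j=\zeta\,(H^{-1}e_a+o(1))\ \text{ at anchor }a,\qquad y_j=\rho^{-1}(H^\top e_a+o(1))\ \text{ at bait }a.\tag{3}$$

*Proof.* Since $r\to\infty$, Lemma C.2 and the law of large numbers give, for each type $a$,
$$\frac1n\sum_{\text{spikes }i\text{ of type }a}x_ix_i^\top=\frac{\omega^2}k(I+o(1)).\tag{4}$$
So all singular values of $x$ are $(1+o(1))\omega\sqrt n$. By (2), a solution $y_j$ is clipped if $\omega\|y_j\|\to\infty$, and kept if $\omega\|y_j\|\to0$.

Divide the normal equations of column $j$ by $n$. The rows other than the spikes contribute the matrix $G'_j$ and the right-hand side $g_j$, where
$$G_j'=H^\top H+O(n^{-1/6}),\qquad g_j=\big(H^\top+O(n^{-1/6})\big)v_j .$$
In particular, every solution is unique.

**Bulk columns.** With probability $1-o(1)$, each $b_{j(i)}$ is at distance at least $\omega^{-1/2}$ from each line $\mathrm{span}(H^\top s)$ with $s\in\{\pm1\}^k$. For the sign start, $b_{j(i)}$ takes only $2^k$ values and the limit law of $H$ has a density. For the Gaussian start, $b_{j(i)}$ is independent of $H$. The probability of an exception is then $O(r\omega^{-(k-1)/2})=O(r/\sqrt n)=o(1)$, by the choice of $k_0$.

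In both cases $\|b_{j(i)}\|=O(\omega^{1/4})$. So by Lemma C.2, the angle between each spike $x_i$ and each of these lines is $\gtrsim\omega^{-3/4}$.

A bulk column $j$ has positive weight on exactly one spike $i$. Its normal equations therefore give $G_j'y_j-g_j\in\mathrm{span}(x_i)$. Hence
$$\|y_j\|\gtrsim\|G_j'y_j\|\ge\mathrm{dist}\big(g_j,\mathrm{span}(x_i)\big)\gtrsim\omega^{-3/4},$$
and the column is clipped.

**Anchor columns.** These have no weight on the spikes. So $y_j=(G_j')^{-1}g_j$, which is (3). They are kept because $\omega\zeta\to0$.

**Bait columns.** By (4), the normal matrix of bait $a$ is $\rho(I+o(1))$. The spikes of weight $\sqrt n$ have $\bar M_{ij}=0$, so they add nothing to the right-hand side. The spikes of weight $1$ add $O(r/\sqrt n)=o(1)$, since $\|x_i\|=O(\sqrt n)$. This gives (3), and these columns are kept. ∎

### C.3 The Fixed Point

*Proof of Theorem 4.1.* Let $y$ be as in (3). Every row has positive weight on exactly $k$ core columns. These are all the anchors, or all the baits, or anchor $a$ with the baits of the other types. In each case the corresponding vectors $y_j$ are linearly independent. In the last case this holds because $H^{-1}e_a$ is orthogonal to $H^\top e_{a'}$ for $a'\ne a$.

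So at half-step 3, each regression has a unique solution $x_i$, and it satisfies $\langle x_i,y_j\rangle=\bar M_{ij}$ on those $k$ columns. Note that all singular values of $y$ are $\asymp\zeta$.

Since $k\ge2$, every row outside the core has positive weight on a bait column $j$ with $|\bar M_{ij}|=1$. Hence $\|x_i\|\gtrsim\rho$ and
$$\|yx_i\|\gtrsim\zeta\rho\asymp\omega^{1/2}\sqrt n .$$
By (2), all these rows are clipped.

For the core rows, solving the $k$ equations gives
$$x_i=\zeta\rho\,(H^{-1}e_a+o(1))\ \text{ at anchor }a,\qquad x_i=H^\top e_a+o(1)\ \text{ at bait }a.$$
Thus $\|yx_i\|\lesssim\zeta^2\rho\lesssim\sqrt n/\omega$, and these rows are kept.

The clipped matrix $x/\rho$ again has the form (3). The same argument shows that half-step 4 has unique solutions, clips all bulk columns, and keeps the core. The equations for the core columns are $\langle x_i,y_j\rangle=\bar M_{ij}$ over the anchor–bait pairs. The previous $y$ already satisfies them, so half-step 4 returns exactly $y$.

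Hence, for every even $t\ge2$, the iterate $Z_t$ is supported on $2k$ rows and $\|V^\top Z_t\|\le\sqrt{2k\xi}$. Also $\|V^\top Z_0\|\le n^{-1/3}$ with probability $1-o(1)$. The start is trapped. ∎

## D The Unweighted Trap

Section D.1 computes the effect of clipping on a ladder. Section D.2 defines the instance. Sections D.3 and D.4 show that the iteration enters the trap and stays there.

### D.1 Clipping a Ladder

**Lemma D.1.** *Let $g,K>0$ and $g_a=g(1+a/K)$ for $a\in[A]$. Suppose that $|m|\le g\le\theta-|m|$ and $\theta+|m|\le g_A$. For $\ell\in\{1,2\}$, define*
$$S_\ell(m)=\sum_{a\in[A]}(g_a+m)^\ell\,\mathbf 1[g_a+m\le\theta].$$
*Then:*

- *Part 1. $S_1(m)-S_1(-m)=-2Km+O(\theta)$.*
- *Part 2. $S_2(m)+S_2(-m)=\frac{2K}{3g}(\theta^3-g^3)-2Km^2+O(\theta^2)$.*

*Proof.* The sum $S_\ell(\pm m)$ is a Riemann sum of a monotone function, with mesh $g/K$. So
$$S_\ell(\pm m)=\frac Kg\int_{g\pm m}^\theta x^\ell\,dx+O(\theta^\ell).$$
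Both parts follow by evaluating the integrals. ∎

The left side of Part 1 is the sum of those entries $m\pm g_a$ that survive clipping at level $\theta$. Up to $O(\theta)$, it cancels $2K$ further entries equal to $m$.

### D.2 Construction

Let $W=J$ and $k=1$, so $h=\sqrt{2\kappa/n}$. Fix a set $\mathcal I$ of size $d=\lceil n/2\rceil$. Let $v=\mathbf 1_{\mathcal I}/\sqrt d$ and $M^*=vv^\top$.

Since $n\delta^8\to\infty$, we can choose an integer $L$ such that $w=L/n$ satisfies
$$w=o(\delta^2),\qquad nw^4\to\infty.\tag{5}$$
In particular, $w\to0$ and $n^{-1/2}=o(w^2)$. Define three progressions, all of whose terms are $1+O(w)$:
$$t_a=1+\frac a{d-8L}\ \ (a\le8L),\qquad t'_a=1+\frac{2a}{d-4L}\ \ (a\le2L),\qquad t''_a=1+\frac{2a}{d-80L}\ \ (a\le40L).$$

The noise is $N=N_1+N_2+N_3$. Block $N_\ell$ is supported on $R_\ell\times C_\ell$. The row sets are disjoint, as are the column sets.

| Block | Rows $R_\ell$ | Columns $C_\ell$ |
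|---|---|---|
| $N_1$ | $8L$, outside $\mathcal I$ | $8L$, inside $\mathcal I$ |
| $N_2$ | $4L$, inside $\mathcal I$ | $2L$, outside $\mathcal I$ |
| $N_3$ | $80L$, inside $\mathcal I$ | $\lfloor n/4\rfloor$, outside $\mathcal I$ |

- $N_1$ is diagonal, with entries $\lambda_1\sqrt{t_a}$.
- Column $a$ of $N_2$ has the two entries $\pm\lambda_2(t_a')^{1/3}/\sqrt2$, in a pair of rows of its own.
- $N_3=pq^\top$. Here $q$ is the constant unit vector on $C_3$, and $p$ has the entries $\pm h\,t''_a/t''_{20L}$.

Note that $N^\top\mathbf 1_{\mathcal I}=0$ and $\|p\|^2\asymp w$. To choose $\lambda_1$ and $\lambda_2$, define
$$F_1^2=\lambda_1^2\sum_{a\le8L}t_a+\lambda_2^2\sum_{a\le2L}(t_a')^{2/3},\qquad F_2^2=\lambda_1^4\sum_{a\le L}t_a^2+\lambda_2^4\sum_{a\le2L}(t_a')^{4/3}.$$

**Claim D.2.** *For large $n$ there are $\lambda_1,\lambda_2>0$ such that*
$$hF_1=\lambda_1^2t_L,\qquad hF_2=\lambda_2^3t'_L/\sqrt2 .$$
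*They satisfy $x:=\lambda_2^2/\lambda_1^2\in[0.5,0.9]$ and $\lambda_1^2=(8+2x+o(1))h^2L$.*

*Proof.* For $x\in[0.5,0.9]$, the two equations read
$$\lambda_1^2=(8+2x+O(w))\,h^2L,\qquad\lambda_1^2x^3/2=(1+2x^2+O(w))\,h^2L .$$
The error terms are continuous in $x$ and do not depend on $\lambda_1$. Eliminating $\lambda_1$ leaves $x^3(4+x)-1-2x^2+O(w)=0$. The left side is negative at $0.5$ and positive at $0.9$, so it has a root. ∎

Thus $\lambda_1^2\asymp\lambda_2^2\asymp w$, and $\|N\|=O(\sqrt w)\le\delta$. The instance is benign.

### D.3 Entering the Trap

Since $W=J$, we may omit normalization. Let $z_0=b$ be the sign vector. Obtain $z_t$ from $Mz_{t-1}$ (for odd $t$) or $M^\top z_{t-1}$ (for even $t$) by zeroing the entries of magnitude greater than
$$\theta_t:=h\|z_{t-1}\|.$$
Then $Z_t=\pm z_t/\|z_t\|$. Let $m_t$ be the average of $z_t$ over $\mathcal I$, so that $M^*z_t=m_t\mathbf 1_{\mathcal I}$.

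**Lemma D.3.** *With probability $1-o(1)$, we have $|\langle v,Z_t\rangle|\le n^{-1/3}$ for $t\in\{0,2\}$, and $z_4$ is a nonzero multiple of $q+f$, where $f$ is supported on $\mathcal I$ and $\|f\|\le w^{3/2}$.*

*Proof.* Let $m=m_0$ and $\phi=\langle q,b\rangle$. Within a column set, write $b_a$ for the sign at its $a$-th column. By the central limit theorem and Kolmogorov's maximal inequality, we may assume
$$m=O(n^{-1/2})=o(w^2),\qquad|\phi|\asymp1,\qquad\max_{A\le8L}\Big|\sum_{a\le A}b_a\Big|=O(\sqrt L)\ \text{ on }C_1.\tag{6}$$

**Half-step 1.** All entries of $Mb=m\mathbf 1_{\mathcal I}+Nb$ are $o(1)$, so none is clipped. The two summands are orthogonal, and therefore
$$\|z_1\|^2=dm^2+F_1^2+\phi^2\|p\|^2=F_1^2+O(1).$$
Since $F_1^2\asymp nw^2$, Claim D.2 and (5) give
$$\theta_2=\lambda_1^2t_L\,(1+o(w^2)).\tag{7}$$

**Half-step 2.** The vector $M^\top z_1=m\mathbf 1_{\mathcal I}+N^\top Nb$ equals

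- $b_a(\lambda_1^2t_a+b_am)$ on $C_1$, and $m$ on $\mathcal I\setminus C_1$;
- $\lambda_2^2(t_a')^{2/3}b_a$ on $C_2$, and $\phi\|p\|^2q$ on $C_3$.

It is zero elsewhere. Because $x\le0.9$, only entries in $C_1$ are clipped.

By (6) and (7), Lemma D.1 applies with $g=\lambda_1^2$, $K=d-8L$ and $\theta=\theta_2$. Split $C_1$ according to the sign of $b_a$, using the indicators $(1\pm b_a)/2$. The sum and the sum of squares of $z_2$ over $C_1$ are then
$$\tfrac12\big(S_1(m)-S_1(-m)\big)+O(w\sqrt L)\qquad\text{and}\qquad\tfrac12\big(S_2(m)+S_2(-m)\big)+O(w^2\sqrt L).$$
The error terms are sums of $b_a$ against the summands of $S_\ell(\pm m)$. These summands have size and total variation $O(w^\ell)$, so summation by parts and (6) bound the errors. This step needs no independence between $b$, $m$ and $\theta_2$.

By Part 1 of Lemma D.1, the first expression is $-(d-8L)m+O(w\sqrt L)$. Its main term cancels the entries on $\mathcal I\setminus C_1$. Hence
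$$m_2=O(w^{3/2}n^{-1/2}).\tag{8}$$

For the second expression, compare Part 2 at $(m,\theta_2)$ with Part 2 at $(0,\lambda_1^2t_L)$. This gives
$$\|z_2\|^2=F_2^2+o(nw^4)+O(1)+O(w^2\sqrt L)=F_2^2\,(1+o(w)).$$
In the first step, the term $o(nw^4)$ comes from (7), and $O(1)$ covers $nm^2$ and $C_3$. The second step uses $F_2^2\asymp nw^3$ and (5). Writing $g'=\lambda_2^3/\sqrt2\asymp w^{3/2}$, we obtain
$$\theta_3=g't'_L\,(1+o(w)).\tag{9}$$
By (6) and (8), $|\langle v,Z_t\rangle|=O(n^{-1/2})$ for $t=0$ and $t=2$.

**Half-step 3.** On $R_1$, each entry of $Mz_2$ is zero or has magnitude $(1+o(1))\lambda_1^3>\theta_3$. So $z_3$ vanishes on $R_1$.

On $\mathcal I\setminus R_2$, the vector equals $m_2\mathbf 1+\phi\|p\|^2p$. These entries are kept, and they sum to $(d-4L)m_2$.

On $R_2$, the entries are exactly $m_2\pm g't'_a$, since the sign $b_a$ only swaps the two entries of a pair. By (8) and (9), Lemma D.1 applies with $K=(d-4L)/2$. It gives $dm_3=O(\theta_3)$, that is,
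$$m_3=O(w^{3/2}/n).$$
Moreover, $(2+o(1))L$ entries of $R_2$ survive, and they dominate $\|z_3\|$. Hence $\theta_4=(1+o(1))\,g'\sqrt{2h^2L}\asymp w^2$.

**Half-step 4.** Consider $M^\top z_3$ on $C_2$. An entry is zero if both rows of its pair were clipped. Otherwise its magnitude is at least $(1-o(1))g'\lambda_2/\sqrt2$. By Claim D.2,
$$\lambda_2^2/2=(4x+x^2+o(1))\,h^2L\ge(2.25-o(1))\,h^2L,$$
so every nonzero entry on $C_2$ is clipped. All other entries are $o(w^2)$ and are kept. Therefore
$$z_4=\phi\|p\|^4q+m_3\mathbf 1_{\mathcal I}.$$
This has the required form, with $\|f\|=O((nw)^{-1/2})=o(w^{3/2})$ by (5). ∎

### D.4 Staying in the Trap

**Lemma D.4.** *Let $n$ be large and $t$ even. Suppose that $z_t$ is a nonzero multiple of $q+f$, where $f$ is supported on $\mathcal I$ and $\|f\|\le w^{3/2}$. Then $z_{t+2}$ has the same form.*

*Proof.* Rescale so that $z_t=q+f$. Then $\theta_{t+1}=h(1+O(w^3))$ and
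$$Mz_t=m_t\mathbf 1_{\mathcal I}+p+N_1f,\qquad|m_t|\le\|f\|/\sqrt d=o(wh).$$
The entries on $\mathcal I\setminus R_3$ equal $m_t$ and are kept. On $R_3$, apply Lemma D.1 with $g=h/t''_{20L}$ and $K=(d-80L)/2$. It shows that the entries of $z_{t+1}$ on $\mathcal I$ sum to $O(h)$. Moreover, $(40+o(1))L$ entries of $R_3$ survive. Thus
$$\langle v,z_{t+1}\rangle=O(1/n),\qquad\langle p,z_{t+1}\rangle=(40+o(1))h^2L,\qquad\|z_{t+1}\|\gtrsim\sqrt w .$$

The restriction $f'$ of $z_{t+1}$ to $R_1$ has norm at most $\|N_1\|\|f\|$. Since $z_{t+1}$ is constant on $R_2$, we have $N_2^\top z_{t+1}=0$. So
$$M^\top z_{t+1}=\langle p,z_{t+1}\rangle\,q+\langle v,z_{t+1}\rangle\,v+N_1^\top f'.$$
The entries on $C_3$ are $O(w/\sqrt n)=o(\theta_{t+2})$ and are kept. The last two terms are supported on $\mathcal I$, and clipping cannot increase their norm. Hence the new vector $f$ has norm at most
$$\frac{O(1/n)+\|N_1\|^2\|f\|}{(40+o(1))h^2L}\le O\Big(\frac1{nw}\Big)+\frac{\|f\|}3\le w^{3/2},$$
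where the first step uses $\|N_1\|^2\le10h^2L$ from Claim D.2, and the second uses (5). ∎

*Proof of Theorem 4.2.* By Lemmas D.3 and D.4, with probability $1-o(1)$ all iterates are nonzero and $|\langle v,Z_t\rangle|\le\max\{n^{-1/3},w^{3/2}\}$ for every even $t$. The regressions have unique solutions because $W=J$. ∎

## E Convergence Below the Threshold

Section E.1 compares a half-step with a power step. Section E.2 treats the random start, and Section E.3 proves local convergence.

We may increase $\gamma$ to at least $n^{-1/2}$, since this preserves $\Lambda\to0$. In this appendix $\eta=\gamma+\delta$, so
$$\gamma\eta=o(n^{-1/2}),\qquad\gamma=o(n^{-1/4}),\qquad\eta=o(n^{-1/8}).\tag{10}$$

Let $A=W\circ M=M^*+E$. Fact A.1 gives $\|E\|\lesssim\eta$. Let $\bar U\bar\Sigma\bar V^\top$ be the rank-$k$ truncated SVD of $A$. By Weyl's inequality, $\sigma_k(A)\ge1/\tau-O(\eta)$ and $\sigma_{k+1}(A)\lesssim\eta$. The identity $\bar U=(M^*+E)\bar V\bar\Sigma^{-1}$ shows that
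$$\|\bar U-UQ\|_F\lesssim\eta\quad\text{for some }Q\text{ with singular values }1+O(\eta).\tag{11}$$
The same holds for $\bar V$ and $V$.

For $F\in\mathbb R^{n\times k}$, define $\chi(F)=(n\sum_i\|F_i\|^4)^{1/2}$. Then $\sqrt\chi$ is a norm, and
$$\chi(FT)\le\|T\|^2\chi(F),\qquad\chi(F)\le\sqrt n\,\|F\|_F\max_i\|F_i\|.$$

We state the lemmas for a half-step $Y\mapsto\tilde X\mapsto\hat X\mapsto X$, where $Y$ has orthonormal columns. The transposed statements also hold. The normal equations are $G_i\tilde X_i=(AY)_i$, with $G_i=\sum_jW_{ij}Y_jY_j^\top$. We write $c(Y)=\sigma_{\min}(\bar V^\top Y)$ and $c(X)=\sigma_{\min}(\bar U^\top X)$.

### E.1 Comparison with the Power Method

**Lemma E.1.** *Let $S=\{i:\|(EY)_i\|>(h-\sqrt\xi)/2\}$ and $e(Y)=\|(EY)_S\|_F$. Then:*

- *Part 1. $\|\hat X-AY\|_F\lesssim\gamma\chi(Y)+e(Y)$.*
- *Part 2. $\|\bar U^\top(\hat X-AY)\|\lesssim\gamma\chi(Y)+\eta\,e(Y)$.*
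- *Part 3. $e(Y)\lesssim\eta$. If $EY=F+F'$, then also $e(Y)\lesssim\chi(F)+\|F'\|_F$.*

*Proof.* **Proof of Part 1.** Let $i\notin S$. Then $\|(AY)_i\|\le h':=(h+\sqrt\xi)/2<h$. If row $i$ is kept, its error is $\|(I-G_i)\tilde X_i\|\le h\|G_i-I\|$. If it is clipped, its error is at most $h'$, and the normal equations force $\|G_i-I\|\ge1-h'/h$. In both cases the error is $O(h\|G_i-I\|)$. So the squared error outside $S$ is at most a constant times
$$h^2\sum_i\|G_i-I\|_F^2\le h^2\gamma^2n^2\sum_j\|Y_j\|^4\lesssim\gamma^2\chi(Y)^2,$$
where the first step is Fact A.1 with $K_j=Y_jY_j^\top$, and the second uses $h^2\lesssim1/n$. For $i\in S$, the error is at most $h+\sqrt\xi+\|(EY)_i\|\lesssim\|(EY)_i\|$.

**Proof of Part 2.** We have $|S|/n\lesssim\|EY\|_F^2\lesssim\eta^2$. By (11) and incoherence, $\|\bar U_S\|_F\lesssim\eta$. So the error on $S$ gains a factor $\eta$.

**Proof of Part 3.** The first bound follows from $\|EY\|_F\lesssim\eta$. For the second, each $i\in S$ has either $\|F_i'\|\ge\frac12\|(EY)_i\|$ or $\|F_i\|\ge\frac12\|(EY)_i\|\gtrsim n^{-1/2}$. Hence $\|(EY)_i\|^2\lesssim\|F'_i\|^2+n\|F_i\|^4$. Sum over $S$. ∎

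Call $Y$ *good* if $c(Y)\gtrsim n^{-1/4}$ and $\gamma\chi(Y)=o(c(Y))$.

**Lemma E.2.** *If $Y$ is good, then so is $X$. Moreover, with $c=c(Y)$,*
$$c(X)^{-2}\le1+O(\eta^2/c^2)+o(1),\qquad\max_i\|X_i\|\le(\tau+o(1))\,h/c .$$

*Proof.* By (10), $\eta^2=o(c)$. So Lemma E.1 gives
$$\sigma_{\min}(\bar U^\top\hat X)\ge(1/\tau-o(1))\,c,\qquad\|(I-\bar U\bar U^\top)\hat X\|\le O(\eta)+o(c).$$
The second quantity divided by the first bounds the tangent of the largest principal angle between $X$ and $\bar U$. This proves the bound on $c(X)$. The bound on the rows follows from $\|X_i\|\le h/\sigma_{\min}(\hat X)$.

In particular, $c(X)\gtrsim\min\{1,c/\eta\}$ and $\chi(X)\lesssim1/c$. Therefore
$$\frac{\gamma\chi(X)}{c(X)}\lesssim\frac\gamma c+\frac{\gamma\eta}{c^2}=o(1),$$
where the last step uses $c\gtrsim n^{-1/4}$ and (10). ∎

### E.2 The Random Start

Define
$$P_1=AZ_0,\qquad P_2=A^\top AZ_0,\qquad\nu_1=\|A\|_F/\sqrt n,\qquad\nu_2=\|A^\top A\|_F/\sqrt n,\qquad s=n^{-1/2}.$$
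The bounds on the singular values of $A$ give
$$s\lesssim\nu_1\lesssim\eta,\qquad s\lesssim\nu_2\lesssim s+\eta\nu_1.\tag{12}$$

**Lemma E.3.** *Under the convention of Appendix A:*

- *Part 1. $\sigma_{\min}(\bar V^\top Z_0)\gtrsim s$, and all singular values of $P_\ell$ are $\asymp\nu_\ell$ for $\ell=1,2$.*
- *Part 2. $\chi(P_1)\lesssim\eta\nu_1$ and $\chi(E^\top P_1)\lesssim\eta^2\nu_2$.*
- *Part 3. $\|\hat Z_1-P_1\|_F=o(s)$ and $\chi(\hat Z_1)\lesssim\eta\nu_1$.*

*Proof.* **Proof of Part 1.** By (11), $\bar V^\top B$ differs from $Q^\top V^\top B$ by a matrix of mean square $O(\eta^2)$. Fact A.2 then gives the first claim.

Let $F$ be $A$ or $A^\top A$. The matrix $B^\top F^\top FB$ has mean $\|F\|_F^2I$. Its entries have variance $O(\|F^\top F\|_F^2)=O(\|F\|_F^2)$, so it equals $\|F\|_F^2I+O(\|F\|_F)$. This gives the upper bound. It also gives the lower bound when $\|F\|_F$ exceeds a large constant. Otherwise $\nu_\ell\lesssim s$, and the lower bound follows from the first claim.

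**Proof of Part 2.** For deterministic $F$, Fact A.2 gives
$$\mathbb E\,\chi(FZ_0)^2\lesssim\frac1n\sum_i\|F_i\|^4\le\max_i\|F_i\|^2\cdot\frac{\|F\|_F^2}n .$$
The rows of $A$ have norm at most $\sqrt\xi+\|E\|\lesssim\eta$, which gives the first bound.

For the second, write $E^\top A=E^\top M^*+E^\top E$. The first term has Frobenius norm $O(\eta)$, so it contributes $O(\eta^2s)$. The second has rows of norm $O(\eta^2)$. It differs from $A^\top A$ by a matrix of rank at most $2k$ and norm $O(1)$, so its Frobenius norm is $O(\sqrt n\,\nu_2)$. It therefore contributes $O(\eta^2\nu_2)$.

**Proof of Part 3.** At half-step 1, $G_i=\frac1n\sum_jW_{ij}b_jb_j^\top$ has mean $d_iI$, where $d_i=\frac1n\sum_jW_{ij}$. Items 1 and 3 of Definition 2.1 give $d_i\ge\alpha/(\mu k)$. Item 2 gives $\sum_i(d_i-1)^2\le\gamma^2n$ and $\|W_i\|/n\le2\gamma$. By Fact A.2,
$$\mathbb E\|G_i-d_iI\|^8\lesssim\gamma^8,\qquad\mathbb E\|(P_1)_i\|^8\lesssim(\eta s)^8 .$$
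Since $n\eta^8\to0$, a union bound gives $G_i\succeq\frac{\alpha}{2\mu k}I$ and $\|(P_1)_i\|=o(s)$ for all $i$. So nothing is clipped, and $\chi(\hat Z_1)\lesssim\chi(P_1)$. Furthermore,
$$\|\hat Z_1-P_1\|_F^2\lesssim\sum_i\|G_i-I\|^2\,\|(P_1)_i\|^2 .$$
By Cauchy–Schwarz, the right side has expectation $\lesssim\sum_i((d_i-1)^2+\gamma^2)\eta^2s^2\lesssim\gamma^2\eta^2$. This is $o(s^2)$ by (10). ∎

**Lemma E.4.** *$Z_2$ is good.*

*Proof.* Write $\hat Z_1=Z_1T$. By Lemma E.3, all singular values of $T$ are $\asymp\nu_1$, and
$$c(Z_1)\gtrsim s/\nu_1,\qquad\gamma\chi(Z_1)\lesssim\gamma\eta/\nu_1=o(s/\nu_1).$$

**Case 1: $\nu_1\le n^{-1/4}$.** Then $Z_1$ is good, and Lemma E.2 applies.

**Case 2: $\nu_1>n^{-1/4}$.** Split $E^\top Z_1=E^\top P_1T^{-1}+E^\top(\hat Z_1-P_1)T^{-1}$. Part 3 of Lemma E.1 gives
$$e(Z_1)\lesssim\eta^2\nu_2/\nu_1^2+o(s/\nu_1).$$
By Parts 1 and 2 of that lemma, $\hat Z_2T=P_2+\Delta$, where
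$$\begin{aligned}\|\Delta\|&\lesssim o(s)+\eta^2\nu_2/\nu_1=o(\nu_2),\\ \|\bar V^\top\Delta\|&\lesssim o(s)+\eta^3\nu_2/\nu_1\lesssim o(s)+\eta^4=o(s).\end{aligned}$$
Both lines use $\eta^2=o(\nu_1)$, and the second also uses (12) and (10).

Hence all singular values of $\hat Z_2T$ are $\asymp\nu_2$, and $\sigma_{\min}(\bar V^\top\hat Z_2T)\gtrsim s$. It follows that $c(Z_2)\gtrsim s/\nu_2\gtrsim n^{-1/4}$, because $\nu_2\lesssim s+\eta^2$.

The rows of $\hat Z_2$ have norm at most $h$, and its singular values are $\asymp\nu_2/\nu_1$. So
$$\gamma\chi(Z_2)\lesssim\gamma\nu_1/\nu_2\lesssim\gamma\eta/\nu_2=o(s/\nu_2),$$
and $Z_2$ is good. ∎

### E.3 Local Convergence and the Final Error

Let $D(Y)=\min_Q\|Y-VQ\|_F$ over orthogonal $Q$, and define $D(X)$ in the same way with $U$. We use the standard relations
$$\|(I-YY^\top)V\|_F=\|(I-VV^\top)Y\|_F\le D(Y)\le\sqrt2\,\|(I-VV^\top)Y\|_F .$$

**Lemma E.5.** *Suppose that $\max_j\|Y_j\|\le2\tau h$, $D(Y)\le1/4$, and $n$ is large. Then $\max_i\|X_i\|\le2\tau h$ and*
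$$D(X)+\|\hat X-M^*Y\|_F\le C_1\big(\gamma D(Y)+\|W\circ N\|\big),$$
*where $C_1$ depends only on the fixed parameters.*

*Proof.* Let $\Delta=(I-YY^\top)V$. Then $M^*-M^*YY^\top=U\Sigma\Delta^\top$ and $\sum_jY_j\Delta_j^\top=0$. So the normal equations become
$$G_i\big(\tilde X_i-(M^*Y)_i\big)=R_i:=\sum_j(W_{ij}-1)Y_j\Delta_j^\top\Sigma U_i+((W\circ N)Y)_i .$$
Fact A.1 with $K_j=Y_j\Delta_j^\top$, together with the row bounds on $U$ and $Y$, gives $\|R\|_F\lesssim\gamma D(Y)+\|W\circ N\|$.

Let $Q$ attain $D(Y)$, and now take $K_j=Y_jY_j^\top-Q^\top V_jV_j^\top Q$. Then $\sum_jK_j=0$ and $\sum_j\|K_j\|_F^2\lesssim D(Y)^2/n$. If $\lambda_{\min}(G_i)<\alpha/2$, then $\|\sum_j(W_{ij}-1)K_j\|>\alpha/2$. By Fact A.1, there are $O(\gamma^2nD(Y)^2)$ such rows. Each contributes $O(1/n)$ to $\|\hat X-M^*Y\|_F^2$.

Every other row has $\|\tilde X_i-(M^*Y)_i\|\le2\|R_i\|/\alpha$. If it is clipped, its error was at least $h-\sqrt\xi$ and becomes at most $\sqrt\xi$. So clipping costs only a constant factor. This proves the bound on $\|\hat X-M^*Y\|_F$.

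Finally, $\sigma_{\min}(M^*Y)\ge3/(4\tau)$, so $\sigma_{\min}(\hat X)\ge1/(2\tau)$ for large $n$. This gives the row bound for $X$, and also $D(X)\le2\sqrt2\,\tau\|\hat X-M^*Y\|_F$. ∎

*Proof of Theorem 4.3.* By Lemma E.4, $Z_2$ is good. Apply Lemma E.2 three times, using $\eta=o(n^{-1/8})$. We obtain $c(Z_3)\gtrsim n^{-1/8}$, then $c(Z_4)=1-o(1)$, and then $c(Z_5)=1-o(1)$ with all rows of $Z_5$ of norm at most $2\tau h$. By (11), $D(Z_5)=o(1)$.

Since $\gamma,\delta\to0$, Lemma E.5 now applies inductively. It gives
$$D(Z_t)\le\tfrac12D(Z_{t-1})+C_1\|W\circ N\|\qquad\text{for all }t\ge6.$$
For odd $t\ge7$ and large $n$,
$$\|\tilde M_t-M^*\|\le\|\hat Z_t-M^*Z_{t-1}\|+D(Z_{t-1})\le C\|W\circ N\|+2^{-t},$$
where the first step adds and subtracts $M^*Z_{t-1}Z_{t-1}^\top$, and the second uses Lemma E.5 and the recursion. ∎

## References

- [CLP22] K. A. Chandrasekher, M. Lou and A. Pananjady. Alternating minimization for generalized rank one matrix sensing: Sharp predictions from a random initialization. arXiv:2207.09660.
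- [GG11] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.
- [GLM16] R. Ge, J. D. Lee and T. Ma. Matrix completion has no spurious local minimum. *NIPS*, 2016.
- [Har14] M. Hardt. Understanding alternating minimization for matrix completion. *FOCS*, 2014.
- [HP14] M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. *NIPS*, 2014.
- [IP26] G. Iakovidis and A. Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701.
- [JNS13] P. Jain, P. Netrapalli and S. Sanghavi. Low-rank matrix completion using alternating minimization. *STOC*, 2013.
- [LLR16] Y. Li, Y. Liang and A. Risteski. Recovery guarantee of weighted low-rank approximation via alternating minimization. *ICML*, 2016. arXiv:1602.02262.
- [LS22] K. Lee and D. Stöger. Randomly initialized alternating least squares: Fast convergence for matrix sensing. arXiv:2204.11516.
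- [SYYZ25] Z. Song, M. Ye, J. Yin and L. Zhang. Efficient alternating minimization with applications to weighted low rank approximation. *ICLR*, 2025. We refer to the corrected arXiv version.
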